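\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]

\title{{\bf Large Deviations of the Prediction Error in Nonparametric Regression on Functional Data}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{quote}
\noindent{\bf Abstract} - We study the large deviations of the $L_1$ error $D_n$ that the Nadaraya-Watson estimator makes at a new curve. For Gaussian curves in a Hilbert space with polynomially decaying eigenvalues, we prove that
$$\log\log\frac1{\PP(D_n>\lambda)}=\log n-L+R+\sigma\left(\Phi^{-1}(\lambda/\lambda^*)+o(1)\right).$$
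Here $L$ is the exponent of a randomly centred small ball, $R$ is the rate-distortion function of the design, $\sigma\to\infty$ is explicit and $\lambda^*$ is the largest possible error. The speed is therefore $o(n)$ and changes with $\lambda$. For Brownian curves it can be as low as $n^{64/(9\pi^2)+o(1)}$. On an arbitrary separable semi-metric space, we show that the decay is exponential in $n$ if and only if the local averages differentiate $L\log L$ in measure. Under Stone's condition, we also characterize the designs for which Bahadur's efficiency bound is attained, and we compute this bound. All the results rest on a variational principle that needs no entropy condition and no factorization of small ball probabilities.
\end{quote}

\setcounter{section}{1}
\centerline{\large 1. INTRODUCTION}
\vspace{2mm}

\noindent A regression on curves is usually fitted in order to predict the response attached to a new curve. The relevant loss is then the error averaged over the law of the covariate. For a covariate in $\R^d$ and a bounded response, Devroye and Krzy\.zak (1989) proved that this loss exceeds a given level with a probability exponentially small in the sample size, whatever the design. The kernel method was carried over to functional covariates by Ferraty and Vieu (2000, 2006). We ask how reliable its predictions are in that setting.\vspace{3mm}

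\noindent Let $(X_i,Y_i)_{i\geq1}$ be independent copies of a pair $(X,Y)$, where $Y$ is real and $X$ has law $\mu$ on a separable semi-metric space $(\EE,d)$, that is, $d$ is a metric except that it may vanish off the diagonal. Fix a Borel function $l:\R\to[0,1]$, write $P(dx,dv)=\mu(dx)P_x(dv)$ for the law of $(X,l(Y))$, and put $r(x)=\int vP_x(dv)$. We consider
$$\hat r_n(x)=\frac{\sum_{i=1}^nl(Y_i)\Delta_n(x,X_i)}{\sum_{i=1}^n\Delta_n(x,X_i)},\qquad D_n=\int|\hat r_n-r|\,d\mu,$$
with $0/0=0$ and with measurable weights $\Delta_n:\EE^2\to[0,1]$. The Nadaraya-Watson estimator with kernel $K$ and bandwidth $h=h_n$ corresponds to $\Delta_n(x,y)=K(d(x,y)/h)$. The regressogram corresponds to the indicator that $x$ and $y$ lie in the same cell of a partition. Our purpose is to find the asymptotics of $\PP(D_n>\lambda)$.\vspace{3mm}

\noindent For functional data, large deviations at a fixed curve and uniformly over classes of curves were studied by Cherfi (2009) and by Louani and Ould Maouloud (2011). The latter paper is our starting point. It assumes a factorization $\PP(d(x,X)\leq h)\sim\phi(h)f(x)$, obtains the speed $n\phi(h)$, and names Bahadur efficiency and the comparison of estimators by inaccuracy rates as the main uses of such results. For the Gaussian curves treated below, no such factorization holds at almost every $x$, so a new curve calls for another approach.

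In finite dimension, the $L_1$ error of density estimators has large deviations at speed $n$; see Louani (2000), Beirlant {\it et al} (2001) and, for Bahadur efficiency, Lei and Wu (2005). For regression, Louani and Ould Maouloud (2012) gave a principle in the weak topology of $L_1$, for which the norm is not continuous. We know of no exact rate for $D_n$, even in $\R^d$. In metric spaces, the link between consistency and differentiation of measures is developed in C\'erou and Guyader (2006) and Gy\"orfi {\it et al} (2026). Here $r$ is continuous and consistency always holds. Differentiation turns out to govern the speed.

The Gaussian result uses notions from lossy data compression. The rate-distortion function of a Gaussian process goes back to Kolmogorov (1956); see Luschgy and Pag\`es (2004). Small balls with random centres and their relation to quantization were studied by Dereich (2003) and Dereich and Lifshits (2005). Gaussian fluctuations of such quantities for discrete time sources appear in Dembo and Kontoyiannis (2002), Ingber and Kochman (2011) and Kostina and Verd\'u (2012). We borrow their tilting method.\vspace{5mm}

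\setcounter{section}{2}
\centerline{\large 2. RESULTS}
\vspace{2mm}

\noindent Set $\phi_n(x)=\int\Delta_n(x,y)\mu(dy)$. For a function $f$ on $\EE\times[0,1]$, or on $\EE$, define
$$A_nf(x)=\frac1{\phi_n(x)}\int\Delta_n(x,y)f(y,v)P(dy,dv),\qquad p_n(y)=\int\frac{\Delta_n(x,y)}{\phi_n(x)}\mu(dx).$$
Thus $\int A_nf\,d\mu=\int p_nf\,dP$. Put $\omega=\max(r,1-r)$ and $\lambda^*=\int\omega\,d\mu$, so that $D_n\leq\lambda^*$. Convergence in measure always refers to $\mu$. The following hypotheses will be used.
\begin{enumerate}
\item[(A1)] $\Delta_n(x,y)=0$ when $d(x,y)>h$, and $h=h_n\to0$. Moreover, $\phi_n>0$ almost everywhere and $n\phi_n\to\infty$ in measure.
\item[(A2)] The map $x\mapsto P_x$ is weakly continuous, and the support of each $P_x$ contains $0$ and $1$.
\item[(A3)] $\mu$ is atomless and $\sup_n\|p_n\|_{L_\infty(\mu)}<\infty$.
\item[(A4)] (i) $\EE$ is a Hilbert space with its norm distance and an orthonormal basis $(e_k)$, and $X=\sum_k\sqrt{a_k}\,\xi_ke_k$. The $\xi_k$ are independent standard normal variables and $a_k\asymp k^{-\alpha}$ for some $\alpha>1$.

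(ii) $\Delta_n(x,y)=K(\|x-y\|/h)$, where $K=0$ on $(1,\infty)$ and $K_0(1-u)^{K_1}\leq K(u)\leq1$ on $[0,1]$, for some $K_0>0$ and $K_1\geq0$.
\end{enumerate}

\noindent{\bf Discussion of the hypotheses.} Condition (A1) says that a new curve has many neighbours, all of them close to it. Condition (A2) covers the estimation of a conditional probability, $l=\one_A$, whenever $r$ is continuous with values in $(0,1)$. The function $p_n$ is the density of a neighbour of a new curve. Its nearest neighbour analogue is studied by Gy\"orfi {\it et al} (2026), and the bound in (A3) is the population form of the condition of Stone (1977). Condition (A4) includes Brownian motion, the Brownian bridge and fractional Brownian motion in $L_2[0,1]$, with the uniform, triangular or quadratic kernel. Conditions (A3) and (A4) are never imposed together.\vspace{3mm}

\noindent For a probability measure $Q$ on $\EE\times[0,1]$, let $H(Q|P)$ be its relative entropy, and set
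$$Z_n^Q(x)=(Z^Q_{n,1}(x),Z^Q_{n,2}(x))=\frac1{\phi_n(x)}\int(1,v)\Delta_n(x,y)Q(dy,dv),$$
$$T_n^Q=\frac{Z_n^Q}{1+Z^Q_{n,1}},\qquad r_n^Q=\frac{Z^Q_{n,2}}{Z^Q_{n,1}}.$$
When $Q$ is the empirical measure of the pairs $(X_i,l(Y_i))$, we write $Z_n$ and $T_n$, and $r_n^Q=\hat r_n$. Up to normalization, $Z_n$ is the process of Louani and Ould Maouloud (2011). We view $T_n$ as an element of $L_1(\mu;\R^2)$ with norm $\|T\|=\int(|T_1|+|T_2|)d\mu$. For a subset $F$ of this space, let $F^\varepsilon$ be its open $\varepsilon$-neighbourhood, and put
$$\Gamma_n(F)=\inf\{H(Q|P):T_n^Q\in F\},\qquad\delta_n=\int\min\Big(2,\frac{16}{\sqrt{n\phi_n}}\Big)d\mu.$$
Under (A1), $\delta_n\to0$. We begin with the variational principle.

\begin{thm}\label{thm1}
Assume only that $\phi_n>0$ almost everywhere. For every $n$, every Borel set $F$ and every $\varepsilon>\delta_n$,
\begin{align}
-\log\PP(T_n\in F)&\geq(1-\delta_n/\varepsilon)\,n\Gamma_n(F^\varepsilon),\label{up}\\
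-\log\PP(T_n\in F^\varepsilon)&\leq(1-\delta_n/\varepsilon)^{-1}(n\Gamma_n(F)+\log2).\label{low}
\end{align}
\end{thm}

\begin{rem}
This is a mean field approximation in the sense of Chatterjee and Dembo (2016). Apart from the term $\log 2$, its error is multiplicative. This allows us to use it without knowing the speed in advance.
\end{rem}

\noindent The next theorem identifies the designs to which the exponential bound of Devroye and Krzy\.zak extends.

\begin{thm}\label{thm2}
Under (A1) and (A2), the following statements are equivalent.
\begin{enumerate}
\item[(a)] $\limsup_n n^{-1}\log\PP(D_n>\lambda)<0$ for every $\lambda>0$.
\item[(b)] $A_nf\to f$ in measure for every $f$ on $\EE$ with $\int|f|\log(e+|f|)d\mu<\infty$.
\end{enumerate}
\end{thm}

\noindent Statement (a) concerns a single model, in which $Y$ may even be independent of $X$, whereas (b) does not involve the response. Combining Theorem \ref{thm2} with a differentiation theorem of Wang {\it et al} (2026) gives the following.

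\begin{cor}\label{cor1}
Let $\mu$ be a centred nondegenerate Gaussian measure on an infinite dimensional separable Hilbert space, with covariance eigenvalues $(a_k)$. Let $K=\one_{[0,1]}$ and assume (A2). Then (a) holds for all bandwidth sequences satisfying (A1) if and only if $\sup_{t>0}\#\{k:t<a_k\leq2t\}<\infty$.
\end{cor}

\noindent We turn to exact rates. Call $Q$ admissible if $Q\ll P$ and its first marginal is equivalent to $\mu$. Let $r_Q$ be its regression function, and set
$$J(\lambda)=\inf\Big\{H(Q|P):Q\mbox{ admissible},\ \int|r_Q-r|d\mu>\lambda\Big\}.$$
By the change of measure argument of Bahadur (1960), an estimator that is consistent in $L_1(\mu)$ under every admissible law has an error larger than $\lambda$ with probability at least $e^{-n(J(\lambda)+o(1))}$. Equality is Bahadur efficiency. Define
$$I_x(u)=\sup_{b\in\R}\Big\{bu-\log\int e^{bv}P_x(dv)\Big\},\qquad\Lambda_x(s,t)=\sup_{0\leq u\leq1}\big\{se^{-I_x(u)}+t|u-r(x)|\big\}.$$

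\begin{thm}\label{thm3}
Assume (A1)-(A3). For $0<\lambda<\lambda^*$,
\begin{equation}\label{dual}
J(\lambda)=\max_{s>0,\,t\geq0}\Big\{t\lambda+1+\log s-\int\Lambda_x(s,t)\mu(dx)\Big\}.
\end{equation}
Moreover,
\begin{equation}\label{eff}
\lim_{n\to\infty}\frac1n\log\PP(D_n>\lambda)=-J(\lambda)\quad\mbox{for all }\lambda\in(0,\lambda^*)
\end{equation}
if and only if $p_n\to1$ in $L_1(\mu)$.
\end{thm}

\noindent{\sc Example 1.} ({\it Regressograms}) Partition $\EE$ into countably many Borel cells of diameter at most $h$, and refine slowly enough for (A1) to hold. Then $p_n=1$ almost everywhere. Under (A2), the regressogram is thus Bahadur efficient for every atomless design.\vspace{3mm}

\noindent{\sc Example 2.} ({\it Finite dimensional designs}) Let $\mu$ have a density $f$ on $\R^d$, and let $K_0\one_{[0,1]}\leq K\leq\one_{[0,1]}$. A ball of radius $h$ is covered by a bounded number of sets of diameter $h$, and each contributes at most $1/K_0$ to $p_n$. So (A3) holds. If $K_h$ is the rescaled kernel with integral one, then
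$$p_n\geq K_h*\min(1,f/(K_h*f)).$$
The right side is at most $1$ and tends to $\one_{\{f>0\}}$ locally in $L_1$. Since $\int p_nd\mu=1$, we get $p_n\to1$ in $L_1(\mu)$. Hence (\ref{eff}) holds for the Nadaraya-Watson estimator under (A1) and (A2).\vspace{3mm}

\noindent Our main theorem shows that Gaussian curves behave quite differently. Under (A4) and for small $h$, define $w>0$ and $\theta>0$ by
\begin{equation}\label{wtheta}
\sum_k\min(a_k,w)=h^2=\sum_k\left(\frac{a_k}{1+\theta a_k}+\frac{a_k}{(1+\theta a_k)^2}\right),
\end{equation}
and set
$$R=\frac12\sum_k\log_+\frac{a_k}w,\qquad L=\frac12\sum_k\left(\log(1+\theta a_k)-\frac{\theta a_k}{(1+\theta a_k)^2}\right),$$
$$b_k=\min\Big(1,\frac{a_k}w\Big)-\frac{\theta a_k}{1+\theta a_k},\qquad\sigma^2=\frac12\sum_kb_k^2.$$
The number $R$ is the rate-distortion function of $\mu$ at squared error $h^2$. We shall see that $L$, $R$, $L-R$ and $\sigma^2$ all have the order $h^{-2/(\alpha-1)}$, and that $\log\phi_n(X)=-L+O_P(\sigma)$. In particular, (A1) holds as soon as $h\to0$ and $(\log n-L)/\sigma\to\infty$. Let $\Phi$ be the standard normal distribution function.

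\begin{thm}\label{thm4}
Under (A1), (A2) and (A4), for every $\lambda\in(0,\lambda^*)$,
\begin{equation}\label{main}
\log\log\frac1{\PP(D_n>\lambda)}=\log n-L+R+\sigma\left(\Phi^{-1}\Big(\frac\lambda{\lambda^*}\Big)+o(1)\right).
\end{equation}
\end{thm}

\begin{rem}
It follows that $n^{-1}\log\PP(D_n>\lambda)\to0$. For every bandwidth satisfying (A1), the Nadaraya-Watson estimator therefore has Bahadur efficiency zero relative to the regressogram, although the two are equally efficient in Example 2. Also, since $\sigma\to\infty$,
$$\frac{\log\PP(D_n>\lambda_1)}{\log\PP(D_n>\lambda_2)}\to0\qquad\mbox{for }0<\lambda_1<\lambda_2<\lambda^*.$$
Whatever the speed $v_n$, the sequence $-v_n^{-1}\log\PP(D_n>\lambda)$ has a positive finite limit for at most one $\lambda$. In this sense $D_n$ obeys no nondegenerate large deviation principle.
\end{rem}

\begin{cor}\label{cor2}
Assume the hypotheses of Theorem \ref{thm4} and let $0<\lambda<\lambda^*$.

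(i) Suppose that $a_k\sim ck^{-\alpha}$ and $L\sim b\log n$ with $0<b\leq1$, so that a new curve has $n^{1-b+o(1)}$ neighbours. Then, with $\beta=1/\alpha$,
$$\PP(D_n>\lambda)=\exp\big\{-n^{1-b(1-\kappa_\alpha)+o(1)}\big\},\qquad\kappa_\alpha=\left(\frac{\sin\pi\beta}{\pi\beta(1-\beta^2)}\right)^{1/(1-\beta)}<1.$$

(ii) For Brownian motion in $L_2[0,1]$, we have $\kappa_2=64/(9\pi^2)\approx0.7205$ and
$$\log\log\frac1{\PP(D_n>\lambda)}=\log n-\Big(\frac9{32}-\frac2{\pi^2}\Big)\frac1{h^2}+\frac{\sigma_0\Phi^{-1}(\lambda/\lambda^*)+o(1)}h,$$
where $\sigma_0>0$ is given by $\pi^2\sigma_0^2=2(\gamma+\gamma^{-1})\arctan\gamma-\frac34\pi\gamma-\frac23$ with $\gamma=3\pi/8$.
\end{cor}

\begin{rem}
The proof exhibits the mechanism. A new curve has about $ne^{-L}$ neighbours, but about $e^R$ well placed balls of radius $h$ already cover most of $\mu$. So about $ne^{R-L}$ observations, placed like the codewords of an optimal quantizer and carrying extreme responses, outweigh the rest of the sample at most new curves.
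\end{rem}
\vspace{3mm}

\setcounter{section}{3}
\centerline{\large 3. PROOFS}
\vspace{2mm}

\noindent{\bf Proof of Theorem \ref{thm1}}\ \ We decompose the entropy into successive conditional laws, as in Marton (1986) and Dupuis and Ellis (1997). Let ${\bf Q}\ll P^{\otimes n}$ be a law for the sample. Let $Q_i$ be the conditional law of the $i$-th pair given the previous ones, and let $\bar Q=n^{-1}\sum_iQ_i$, a random probability measure. We claim that
\begin{equation}\label{key}
\E_{\bf Q}\|T_n-T_n^{\bar Q}\|\leq\delta_n.
\end{equation}
Fix $x$ with $\phi_n(x)>0$. Put $G_0=n\phi_n(x)$ and $G_i=G_{i-1}+\int\Delta_n(x,y)Q_i(dy,dv)$. This sequence is predictable and nondecreasing. Let $f(y,v)$ be either $\Delta_n(x,y)$ or $v\Delta_n(x,y)$, and let $d_i=f(X_i,l(Y_i))-\int fdQ_i$. The conditional variance of $d_i$ is at most $G_i-G_{i-1}$. Hence the martingale $N_i=\sum_{k\leq i}d_k/G_k$ satisfies
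$$\E_{\bf Q}N_n^2\leq\E_{\bf Q}\sum_i\frac{G_i-G_{i-1}}{G_i^2}\leq\frac1{G_0}.$$
Summation by parts gives $|\sum_id_i|\leq2G_n\max_i|N_i|$. By Doob's inequality,
$$\E_{\bf Q}\frac{|Z_{n,k}(x)-Z^{\bar Q}_{n,k}(x)|}{1+Z^{\bar Q}_{n,1}(x)}=\E_{\bf Q}\frac{|\sum_id_i|}{G_n}\leq\frac4{\sqrt{n\phi_n(x)}},\qquad k=1,2.$$
Since $0\leq Z_{n,k}\leq Z_{n,1}$, we also have
$$|T_{n,k}-T_{n,k}^{\bar Q}|\leq\min\left(1,\frac{|Z_{n,k}-Z^{\bar Q}_{n,k}|+|Z_{n,1}-Z^{\bar Q}_{n,1}|}{1+Z^{\bar Q}_{n,1}}\right).$$
Summing over $k$ and integrating in $x$ proves (\ref{key}).

For (\ref{up}), we may assume $\PP(T_n\in F)>0$. Let ${\bf Q}$ be the law of the sample given this event. The chain rule and convexity of the entropy give
$$-\log\PP(T_n\in F)=H({\bf Q}|P^{\otimes n})=\sum_i\E_{\bf Q}H(Q_i|P)\geq n\E_{\bf Q}H(\bar Q|P).$$
By (\ref{key}), $T_n^{\bar Q}\in F^\varepsilon$ with ${\bf Q}$-probability at least $1-\delta_n/\varepsilon$. On that event $H(\bar Q|P)\geq\Gamma_n(F^\varepsilon)$, and (\ref{up}) follows.

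For (\ref{low}), let $Q$ have finite entropy and satisfy $T_n^Q\in F$. Take ${\bf Q}=Q^{\otimes n}$, so that $\bar Q=Q$. By (\ref{key}), the event $\Omega=\{T_n\in F^\varepsilon\}$ has ${\bf Q}(\Omega)\geq1-\delta_n/\varepsilon$. We conclude by the data processing inequality $nH(Q|P)\geq-{\bf Q}(\Omega)\log\PP(\Omega)-\log2$.\hfill$\Box$\vspace{4mm}

\noindent The other theorems rely on two lemmas. Both remain valid when $n$ runs through a subsequence.

\begin{lem}\label{lem1}
Assume (A1) and let $\lambda>0$.

(i) Suppose that $\PP(D_n>\lambda)\geq e^{-n\varepsilon_n}$ with $\varepsilon_n>0$. Then, for large $n$, there are laws $Q_n$ and Borel functions $\tilde r_n:\EE\to[0,1]$ such that
$$H(Q_n|P)\leq(1+o(1))\varepsilon_n,\qquad\int|\tilde r_n-r|d\mu>\lambda,\qquad\int|\tilde r_n-r_n^{Q_n}|\,T_{n,1}^{Q_n}d\mu\to0.$$

(ii) Suppose that some laws $Q_n$ and some $\eta>0$ satisfy
$$\liminf_n\int_{\{Z_{n,1}^{Q_n}\geq\eta\}}|r_n^{Q_n}-r|d\mu>\lambda.$$
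Then $-\log\PP(D_n>\lambda)\leq(1+o(1))(nH(Q_n|P)+\log2)$.
\end{lem}

\noindent{\bf Proof}\ \ If $0\leq T_2\leq T_1\leq1$ and $\tilde r=T_2/T_1$, then
\begin{equation}\label{ratio}
\int|\tilde r-r_n^Q|\,T^Q_{n,1}d\mu=\int|\tilde r\,(T^Q_{n,1}-T_1)+T_2-T^Q_{n,2}|d\mu\leq\|T-T_n^Q\|.
\end{equation}
Take $\varepsilon=\sqrt{\delta_n}$. For (i), apply (\ref{up}) to the set $F$ of all such $T$ with $\int|\tilde r-r|d\mu>\lambda$. Choose $Q_n$ nearly attaining $\Gamma_n(F^\varepsilon)$, then $T\in F$ within $\varepsilon$ of $T_n^{Q_n}$, and use (\ref{ratio}). For (ii), apply (\ref{low}) to $F=\{T_n^{Q_n}\}$. By (\ref{ratio}), the event $T_n\in F^\varepsilon$ implies $D_n>\lambda$ for large $n$.\hfill$\Box$\vspace{3mm}

\noindent Let $\Psi(t)=(1+t)\log(1+t)-t$ for $t\geq0$.

\begin{lem}\label{lem2}
Assume (A1) and (A2), and let $\lambda>0$.

(i) Suppose that $\PP(D_n>\lambda)\geq e^{-n\varepsilon_n}$ with $\varepsilon_n>0$. Then there are functions $g_n\geq0$ on $\EE$, with $\int\Psi(g_n)d\mu\leq(1+o(1))\varepsilon_n$, having the following property: if Borel sets $B_n$ are such that $\one_{B_n^c}A_ng_n\to0$ in measure, then $\liminf_n\int_{B_n}\omega\,d\mu\geq\lambda$.

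(ii) Let $g_n\geq0$ with $\int g_nd\mu\leq1/2$. Suppose that $\mu(B_n\cap\{A_ng_n\leq M\})\to0$ for every $M$, and that $\liminf_n\int_{B_n}\omega\,d\mu>\lambda$. Then
$$-\log\PP(D_n>\lambda)=O\Big(1+n\int g_n\log(e+g_n)d\mu\Big).$$
\end{lem}

\noindent{\bf Proof}\ \ (i) Take $Q_n=q_nP$ and $\tilde r_n$ from Lemma \ref{lem1}(i), and put $g_n(y)=\int|q_n(y,v)-1|P_y(dv)$. As $\Psi(|q-1|)\leq q\log q-q+1$, Jensen's inequality gives $\int\Psi(g_n)d\mu\leq H(Q_n|P)$. Each coordinate of $Z_n^{Q_n}-(1,A_nr)$ is at most $A_ng_n$ in absolute value, and $A_nr\to r$ almost everywhere by continuity. Therefore $\one_{B_n^c}(\tilde r_n-r)\to0$ in measure. Since $|\tilde r_n-r|\leq\omega$, the assertion follows.

(ii) Fix a small $\eta>0$, and choose $b$ with $|b-1/2|<\eta$ and $\mu(r=b)=0$. By (A2), the disjoint sets
$$O_0=\{y:r(y)>b,\ P_y([0,\eta))>c\},\qquad O_1=\{y:r(y)<b,\ P_y((1-\eta,1])>c\}$$
are open, and $\mu(O_0\cup O_1)>1-\eta$ for some $c\in(0,1)$. Let $S(y)$ be $[0,\eta)$ on $O_0$, $(1-\eta,1]$ on $O_1$, and $[0,1]$ elsewhere. Define
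$$\tilde g_n(y,v)=g_n(y)\frac{\one_{S(y)}(v)}{P_y(S(y))}\leq\frac{g_n(y)}c,\qquad Q_n=\Big(1-\int g_nd\mu+\tilde g_n\Big)P.$$
Then $Q_n$ is a probability measure, $Z_{n,1}^{Q_n}\geq1/2$, and
$$H(Q_n|P)\leq\int(1+\tilde g_n)\log(1+\tilde g_n)dP=O\Big(\int g_n\log(e+g_n)d\mu\Big).$$
If $x\in O_0$, the ball of radius $h$ around $x$ eventually lies in $O_0$. Then $r_n^{Q_n}(x)\leq\eta+1/A_ng_n(x)$, while $r(x)\geq\omega(x)-2\eta$. The case of $O_1$ is symmetric. Consequently,
$$\liminf_n\int|r_n^{Q_n}-r|d\mu\geq\liminf_n\int_{B_n}\omega\,d\mu-4\eta.$$
This exceeds $\lambda$ for small $\eta$, and Lemma \ref{lem1}(ii) applies.\hfill$\Box$\vspace{5mm}

\noindent{\bf Proof of Theorem \ref{thm2}}\ \ The functions in (b) form the Orlicz space $L^\Psi(\mu)$, a Banach space. We have $\Psi(Mt)\leq M^2\Psi(t)$ for $M\geq1$. So norm convergence to zero means $\int\Psi(|f_n|)d\mu\to0$, and bounded Lipschitz functions are dense. Consider the statement
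\begin{enumerate}
\item[(c)] $A_ng_n\to0$ in measure whenever $g_n\geq0$ and $\int\Psi(g_n)d\mu\to0$.
\end{enumerate}
Each $A_n$ is positive and continuous from $L^\Psi$ to $L_0(\mu)$, because $|A_nf|\leq\|f\|_1/\phi_n$. Thus (c) says that the sequence $(A_n)$ is equicontinuous. Statement (b) implies this by the Banach-Steinhaus theorem (Rudin (1991), Theorem 2.6). Conversely, $A_nf\to f$ for bounded Lipschitz $f$, and equicontinuity extends the convergence to $L^\Psi$. So (b) and (c) are equivalent.

If (a) fails, Lemma \ref{lem2}(i) applies along a subsequence with $\varepsilon_n\to0$. Under (c) we could take $B_n=\emptyset$ and get $\lambda\leq0$. Hence (c) implies (a).

If (c) fails, there are $\eta>0$ and $g_n\geq0$ with $\int\Psi(g_n)d\mu\to0$ such that, along a subsequence, $B_n=\{A_ng_n\geq\eta\}$ has measure at least $\eta$. Choose $M_n\to\infty$ with $\int\Psi(M_ng_n)d\mu\to0$. For every $\varepsilon>0$ we have $t\log(e+t)\leq\varepsilon+C_\varepsilon\Psi(t)$, so $\int M_ng_n\log(e+M_ng_n)d\mu\to0$. Lemma \ref{lem2}(ii), applied to $M_ng_n$ and $\lambda<\eta/2$, gives $-\log\PP(D_n>\lambda)=o(n)$ along the subsequence. So (a) fails.\hfill$\Box$\vspace{5mm}

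\noindent{\bf Proof of Corollary \ref{cor1}}\ \ Theorem D of Wang {\it et al} (2026) contains the following two facts. If the supremum is finite, the ball averages of every $f\in L_1(\mu)$ converge to $f$ in $L_1(\mu)$ as the radius tends to zero. If it is infinite, there are a Borel set and radii $t_i\downarrow0$ along which the ball averages of its indicator stay at $L_1$ distance at least $c>0$ from that indicator. Spheres have measure zero, so open and closed balls give the same averages. In the first case (b) holds. In the second, take $h_n=t_{i(n)}$ with $i(n)\to\infty$ so slowly that (A1) holds. Then (b) fails.\hfill$\Box$\vspace{5mm}

\noindent{\bf Proof of Theorem \ref{thm3}}\ \ Put $\psi_s(\rho)=\rho\log(\rho/s)-\rho+s\geq0$. We shall use the inequality
\begin{equation}\label{young}
\psi_s(\rho)+\rho I\geq s-se^{-I},\qquad\rho\geq0,\quad 0\leq I\leq\infty.
\end{equation}

\noindent{\it Step 1: the formula for $J$.} If $Q$ is admissible with first marginal $\rho\mu$ and $u=r_Q$, then
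$$H(Q|P)\geq C(\rho,u):=\int\rho(x)\big[\log\rho(x)+I_x(u(x))\big]\mu(dx).$$
By (\ref{young}), $\psi_s(\rho)+\rho I_x(u)\geq s+t|u-r|-\Lambda_x(s,t)$. Integration gives the inequality $\geq$ in (\ref{dual}).

For the converse, let $W(a,\lambda)$ be the infimum of $C(\rho,u)$ over measurable $\rho>0$ and $0<u<1$ with $\int\rho\,d\mu=a$ and $\int|u-r|d\mu>\lambda$. By (A2), each $u\in(0,1)$ is the mean of an exponential tilt of $P_x$, whose entropy is $I_x(u)<\infty$. Thus $J(\lambda)\leq W(1,\lambda)$. Taking $\rho$ proportional to $e^{-I_x(u(x))}$ shows that $W$ is finite on $(0,\infty)\times(-\infty,\lambda^*)$. It is nondecreasing in $\lambda$. It is also convex: since $\mu$ is atomless, Lyapunov's convexity theorem lets us paste two pairs $(\rho,u)$ so that the three integrals are mixed in any given proportion.

Let $(1+\log s,t)$ be a subgradient of $W$ at $(1,\lambda)$. Then $t\geq0$, and every pair with $\int\rho\,d\mu<\infty$ satisfies
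$$C(\rho,u)\geq W(1,\lambda)+(1+\log s)\Big(\int\rho\,d\mu-1\Big)+t\Big(\int|u-r|d\mu-\lambda\Big).$$
The function $e^{-I_x}$ is continuous on $[0,1]$. We may therefore choose measurably a rational $u(x)\in(0,1)$ attaining $\Lambda_x(s,t)$ within $\varepsilon$. With $\rho=se^{-I_x(u)}$ we have $C(\rho,u)=\log s\int\rho\,d\mu$, and so
$$W(1,\lambda)\leq t\lambda+1+\log s-\int\Lambda_x(s,t)\mu(dx)+\varepsilon.$$
This proves (\ref{dual}).\vspace{2mm}

\noindent{\it Step 2: the lower bound.} By (A3), the operators $A_n$ are uniformly bounded on $L_1(\mu)$. Hence $A_nf\to f$ in $L_1(\mu)$ for all $f\in L_1(\mu)$. For admissible $Q$, it follows that $Z_n^Q\to(\rho,\rho r_Q)$ in measure. Lemma \ref{lem1}(ii), with $Q_n=Q$ and $\eta$ small, gives $\liminf_nn^{-1}\log\PP(D_n>\lambda)\geq-J(\lambda)$.\vspace{2mm}

\noindent{\it Step 3: the upper bound when $p_n\to1$.} Suppose that $\PP(D_n>\lambda)\geq e^{-nH_0}$ along a subsequence, with $0<H_0<\infty$. We must show that $H_0\geq J(\lambda)$. Take $Q_n=q_nP$ and $\tilde r_n$ from Lemma \ref{lem1}(i). Choose $\eta_n\downarrow0$ such that $E_n=\{p_n>1+\eta_n\}$ satisfies $\mu(E_n)\to0$. Put
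$$q_n'(y,v)=q_n(y,v)\one_{E_n^c}(y),\qquad\rho_n=A_nq_n',\qquad u_n=A_n(vq_n')/\rho_n.$$
The $q_n$ have bounded entropy, so they are uniformly integrable and $\|q_n-q_n'\|_1\to0$. By (A3), $Z_n^{Q_n}-(\rho_n,\rho_nu_n)\to0$ in $L_1$. Passing to a subsequence, we may assume that this difference and $|\tilde r_n-r_n^{Q_n}|T_{n,1}^{Q_n}$ tend to zero almost everywhere.

Fix $s>0$ and $t\geq0$, and let $c_n=A_n\psi_s(q_n')\geq0$. Then
\begin{equation}\label{cost}
\int c_nd\mu=\int p_n\psi_s(q_n')dP\leq H_0-\log s-1+s+o(1).
\end{equation}
Let $I_{n,x}(u)=\sup_b\{bu-\log A_n(e^{bv})(x)\}$. The entropy inequality under the probability measure $\Delta_n(x,\cdot)P/\phi_n(x)$ gives
$$c_n(x)\geq\psi_s(\rho_n(x))+\rho_n(x)I_{n,x}(u_n(x)).$$
Fix $x$ outside a null set, and consider any subsequence along which $\rho_n(x)\to\rho\in[0,\infty]$ and $\tilde r_n(x)\to u$. If $\rho=0$, then $\liminf c_n(x)\geq s$. If $\rho>0$, then $u_n(x)\to u$, so $\liminf I_{n,x}(u_n(x))\geq I_x(u)$ by (A2), and (\ref{young}) gives $\liminf c_n(x)\geq s-se^{-I_x(u)}$. Therefore
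$$\limsup_n\big(t|\tilde r_n(x)-r(x)|-c_n(x)\big)\leq\Lambda_x(s,t)-s.$$
The expression in parentheses is at most $t$. Fatou's lemma and (\ref{cost}) now yield $H_0\geq t\lambda+1+\log s-\int\Lambda_x(s,t)\mu(dx)$. By (\ref{dual}), $H_0\geq J(\lambda)$.\vspace{2mm}

\noindent{\it Step 4: necessity of $p_n\to1$.} Let $V(x)$ be the variance of $P_x$, which is continuous and positive, and let $\bar V=\int Vd\mu$. Hoeffding's lemma gives $I_x(r(x)+z)\geq2z^2$, whence $1-e^{-I_x(r(x)+z)}\geq z^2/2$ for $|z|\leq1$. So $0\leq\Lambda_x(1,t)-1\leq t^2/2$, and the supremum defining $\Lambda_x(1,t)$ may be restricted to $|u-r(x)|\leq2t$. As $I_x(r(x)+z)\sim z^2/(2V(x))$ when $z\to0$, we get $(\Lambda_x(1,t)-1)/t^2\to V(x)/2$ when $t\to0$. Taking $s=1$ and $t=\lambda/\bar V$ in (\ref{dual}), dominated convergence gives
\begin{equation}\label{small}
J(\lambda)\geq(1-o(1))\frac{\lambda^2}{2\bar V},\qquad\lambda\to0.
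\end{equation}

Suppose that $p_n\not\to1$ in $L_1(\mu)$, and let $S_n={\rm sign}(p_n-1)$. The function $(1-p_n)_+$ is at most $1$ and has integral $\|p_n-1\|_1/2$. Since $V>0$, there is a subsequence along which $\int|p_n-1|Vd\mu\geq b>0$ and $\int S_nVd\mu\to c$. Fix $\varepsilon\in(0,1)$ so small that
$$V':=\frac{(\bar V+\varepsilon c+\varepsilon b)^2}{\bar V+2\varepsilon c+\varepsilon^2\bar V}=\bar V+2\varepsilon b+O(\varepsilon^2)>\bar V.$$
For small $t>0$, let $Q_n$ have density $1+t(1+\varepsilon S_n(y))(v-r(y))$ with respect to $P$. Then $Z_{n,1}^{Q_n}=1$ and $r_n^{Q_n}=A_nr+tA_n((1+\varepsilon S_n)V)$. Using $p_nS_n=S_n+|p_n-1|$, we find along the subsequence that
$$\liminf\int|r_n^{Q_n}-r|d\mu\geq t(\bar V+\varepsilon c+\varepsilon b),$$
$$\limsup H(Q_n|P)\leq\frac{t^2}2(1+O(t))(\bar V+2\varepsilon c+\varepsilon^2\bar V).$$
Take $t=\lambda(1+\lambda)/(\bar V+\varepsilon c+\varepsilon b)$. By Lemma \ref{lem1}(ii),
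$$\liminf_n\Big(-\frac1n\log\PP(D_n>\lambda)\Big)\leq(1+O(\lambda))\frac{\lambda^2}{2V'}.$$
In view of (\ref{small}), the statement (\ref{eff}) fails for small $\lambda$.\hfill$\Box$\vspace{5mm}

\noindent{\bf Proof of Theorem \ref{thm4}}\ \ Put $m=h^{-2/(\alpha-1)}\to\infty$. The symbols $o_P$ and $O_P$ refer to $X\sim\mu$, and $B(x,h)$ is the closed ball.\vspace{2mm}

\noindent{\it Step 1: orders of magnitude.} We have $\sum_k\min(a_k,t)\asymp t^{1-1/\alpha}$ as $t\to0$, and the $k$-th term on the right of (\ref{wtheta}) has the order $\min(a_k,1/\theta)$. Hence
$$w\asymp1/\theta\asymp m^{-\alpha},\qquad h^2/w\asymp\theta h^2\asymp m.$$
It follows that $L$, $R$ and $\sigma^2$ are $O(m)$. For a large constant $C$, the set
$${\cal I}=\{k:2\max(w,1/\theta)\leq a_k\leq Cw\}$$
has cardinality of order $m$. On ${\cal I}$, $b_k=1/(1+\theta a_k)$ is bounded away from zero. So $\sigma^2\asymp m$, and also $R\asymp m$.

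By (\ref{wtheta}), the concave function
$$\tau\mapsto\frac12\sum_k\Big(\log(1+\tau a_k)+\frac{\tau a_k}{1+\tau a_k}\Big)-\frac{\tau h^2}2$$
has its maximum $L$ at $\theta$. Evaluating it at $1/w$ gives $L-R\geq\frac12\sum_k\chi(a_k/w)$, where
$$\chi(s)=\log(1+s)-\frac{s^2}{1+s}\quad(s\leq1),\qquad\chi(s)=\log\Big(1+\frac1s\Big)-\frac1{1+s}\quad(s\geq1).$$
This function is continuous and positive on $(0,\infty)$. Summing over ${\cal I}$ gives $L-R\asymp m$.\vspace{2mm}

\noindent{\it Step 2: two families of small balls.} Let $\nu$ be the centred Gaussian measure with independent coordinates of variances $(a_k-w)_+$. Let $(\pi,\tau)$ stand for either $(\mu,\theta)$ or $(\nu,1/w)$, and let $c_k$ be the coordinate variances of $\pi$. Set $U(x,y)=\tau(\|x-y\|^2-h^2)/2$ and
\begin{equation}\label{F}
F(x)=-\log\int e^{-U(x,y)}\pi(dy)=\frac12\sum_k\Big(\log(1+\tau c_k)+\frac{\tau x_k^2}{1+\tau c_k}\Big)-\frac{\tau h^2}2.
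\end{equation}
Write $\ell$ for $F$ in the first case and $j$ in the second. From (\ref{wtheta}),
$$\ell(X)=L+\frac12\sum_k\frac{\theta a_k}{1+\theta a_k}(\xi_k^2-1),\qquad j(X)=R+\frac12\sum_k\min\Big(1,\frac{a_k}w\Big)(\xi_k^2-1).$$
We claim that, for some constant $c>0$ and $h_1=h(1-c/m)$,
\begin{equation}\label{ball}
\pi(B(x,h))\leq e^{-F(x)},\qquad\pi(B(X,h_1))\geq e^{-F(X)-o_P(\sqrt m)}.
\end{equation}
The first bound holds because $U\leq0$ on the ball. For the second, let $\pi_x=e^{F(x)-U(x,\cdot)}\pi$. When $x_k=\sqrt{a_k}\xi_k$, the variables $\sqrt\tau(y_k-x_k)$ are distributed under $\pi_x$ as $\sqrt{v_k}\xi_k'-\sqrt{u_k}\xi_k$, where the $\xi_k'$ are independent standard normal variables and
$$u_k=\frac{\tau a_k}{(1+\tau c_k)^2},\qquad v_k=\frac{\tau c_k}{1+\tau c_k}.$$
In both cases $u_k+v_k\leq1$, $\sum_k(u_k+v_k)=\tau h^2\asymp m$, and $v_k\geq1/2$ on ${\cal I}$. Thus, given $X$,
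$$U=\frac12\sum_ku_k(\xi_k^2-1)+\sum_k\Big(\frac{v_k}2(\xi_k'^2-1)-\sqrt{u_kv_k}\,\xi_k\xi_k'\Big)$$
in law. The first sum is $O_P(\sqrt m)$. The second has conditionally independent centred terms. Its conditional variance $\sum_k(v_k^2/2+u_kv_k\xi_k^2)$ is at least a constant times $m$, and is $O_P(m)$. The sum of the conditional third absolute moments is also $O_P(m)$.

By the Berry-Esseen inequality, for all $\varepsilon,\eta>0$ there is therefore $c'>0$ such that, for large $n$,
$$\pi_X\{-\varepsilon\sqrt m\leq U\leq-1\}\geq c'$$
with probability at least $1-\eta$. The $\pi$-measure of this set is then at least $c'e^{-F(X)-\varepsilon\sqrt m}$. On it, $\|X-y\|\leq h(1-1/(\tau h^2))\leq h_1$ if $c$ is small enough. This proves (\ref{ball}).

By (A4)(ii), $K\geq K_0(c/m)^{K_1}$ on $[0,h_1/h]$. We deduce that
\begin{equation}\label{phi}
\log\phi_n(X)=-\ell(X)+o_P(\sigma)=-L+O_P(\sigma).
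\end{equation}

\noindent{\it Step 3: the influence of one point.} For every $y\in\EE$,
\begin{equation}\label{infl}
\int e^{j(x)}\Delta_n(x,y)\mu(dx)\leq1.
\end{equation}
This is the optimality condition of rate-distortion theory (Csisz\'ar (1974)), and $j$ is the tilted information of Kostina and Verd\'u (2012). Here is a direct proof. With $\tau=1/w$ we have $\Delta_n\leq e^{-U}$, and by (\ref{F}),
$$j(x)-U(x,y)=\frac12\sum_k\Big(\log_+\frac{a_k}w+\frac{x_k^2}{\max(a_k,w)}-\frac{(x_k-y_k)^2}w\Big).$$
So $e^{j-U}$ is a product of factors that are independent under $\mu$. If $a_k>w$, the $k$-th factor has mean $(2\pi w)^{-1/2}\int e^{-(t-y_k)^2/(2w)}dt=1$. If $a_k\leq w$, its mean is $\exp\{y_k^2(a_k-w)/(2w^2)\}\leq1$. Fatou's lemma gives (\ref{infl}).\vspace{2mm}

\noindent{\it Step 4: a central limit theorem.} We have
\begin{equation}\label{W}
j-\ell=R-L+\sigma W_n,\qquad W_n(X)=\frac1{2\sigma}\sum_kb_k(\xi_k^2-1).
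\end{equation}
Since $|b_k|\leq1$ and $\sigma\to\infty$, $W_n$ converges in law to a standard normal variable. Deleting finitely many terms changes it by $o_P(1)$. Approximating $\omega$ in $L_1(\mu)$ by functions of finitely many coordinates, we get, for every real $z$,
\begin{equation}\label{mix}
\int_{\{W_n\leq z\}}\omega\,d\mu\to\lambda^*\Phi(z).
\end{equation}
In the last two steps, $z_0=\Phi^{-1}(\lambda/\lambda^*)$ and $\varepsilon_n=e^{R-L+\sigma z}$ for a fixed $z$. By Step 1, $\varepsilon_n\to0$.\vspace{2mm}

\noindent{\it Step 5: upper bound on the probability.} Let $z<z'<z_0$, and suppose that $\PP(D_n>\lambda)\geq e^{-n\varepsilon_n}$ along a subsequence. Take $g_n$ from Lemma \ref{lem2}(i). By Jensen's inequality and (\ref{infl}),
$$\int e^j\phi_n\Psi(A_ng_n)d\mu\leq\int e^j\phi_nA_n\Psi(g_n)d\mu\leq\int\Psi(g_n)d\mu\leq(1+o(1))\varepsilon_n.$$
Markov's inequality, (\ref{phi}) and (\ref{W}) give
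$$\Psi(A_ng_n)\leq O_P(1)\frac{\varepsilon_ne^{-j}}{\phi_n}\leq\exp\{\sigma(z-W_n+o_P(1))\}.$$
Thus $\one_{B_n^c}A_ng_n\to0$ in measure for $B_n=\{W_n\leq z'\}$. Lemma \ref{lem2}(i) and (\ref{mix}) imply $\lambda^*\Phi(z')\geq\lambda$, which is false. Therefore
\begin{equation}\label{half1}
-\log\PP(D_n>\lambda)>ne^{R-L+\sigma z}\quad\mbox{for large }n,\mbox{ if }z<z_0.
\end{equation}

\noindent{\it Step 6: lower bound on the probability.} Let $z>z'>z_0$. We wish to draw a fraction $\varepsilon_n$ of the sample from $\nu$. This measure is singular with respect to $\mu$, so we first smooth it. Let $\zeta$ be a centred Gaussian vector with independent coordinates of variances $\min(a_k,m^{-N})$, where $N>\alpha(\alpha+1)/(\alpha-1)$ is fixed. Then $m^{-N}<w$ for large $n$, and
$$\E\|\zeta\|^2=O(m^{-N(1-1/\alpha)})=o(h^2/m^2).$$
Let $\nu'$ be the convolution of $\nu$ with the law of $\zeta$. Its variances $c_k'$ equal $a_k$ when $a_k\leq m^{-N}$. For the $O(m^{N/\alpha})$ other indices, $m^{-N}\leq c_k'\leq a_k$. Hence $\nu'\ll\mu$ and
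$$H(\nu'|\mu)=\frac12\sum_k\Big(\frac{c_k'}{a_k}-1-\log\frac{c_k'}{a_k}\Big)=O(m^{N/\alpha}\log m).$$
For large $n$, $\|\zeta\|\leq ch/(2m)$ with probability at least $1/2$. So (A4)(ii) and (\ref{ball}) give
$$\int\Delta_n(X,y)\nu'(dy)\geq\frac{K_0}2\Big(\frac c{2m}\Big)^{K_1}\nu(B(X,h_1))\geq e^{-j(X)-o_P(\sigma)}.$$
Put $g_n=\varepsilon_n\,d\nu'/d\mu$. By (\ref{phi}) and (\ref{W}),
$$A_ng_n\geq\exp\{\sigma(z-W_n-o_P(1))\}.$$
Together with (\ref{mix}), this shows that Lemma \ref{lem2}(ii) applies with $B_n=\{W_n\leq z'\}$. Since $\varepsilon_n\leq1$ and $f\log(e+f)\leq f\log f+e$,
$$\int g_n\log(e+g_n)d\mu\leq\varepsilon_n(H(\nu'|\mu)+e)=\varepsilon_ne^{o(\sigma)}.$$
Finally, (A1) and (\ref{phi}) force $\log n\geq L-O(\sigma)$, so that $\log(n\varepsilon_n)\geq R-O(\sigma)\to\infty$. We conclude that
\begin{equation}\label{half2}
-\log\PP(D_n>\lambda)\leq ne^{R-L+\sigma(z+o(1))}\quad\mbox{if }z>z_0.
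\end{equation}
Letting $z$ tend to $z_0$ in (\ref{half1}) and (\ref{half2}) proves (\ref{main}).\hfill$\Box$\vspace{5mm}

\noindent{\bf Proof of Corollary \ref{cor2}}\ \ The leading terms of $L$ and $R$ are known (Dereich (2003), Luschgy and Pag\`es (2004)); we recompute them. Let $f(s)$ be one of
$$\log(1+s),\qquad\frac s{1+s},\qquad\frac s{(1+s)^2},\qquad\min(1,s),\qquad\log_+s.$$
Then $\sum_kf(\tau a_k)\sim(c\tau)^\beta\int_0^\infty f(t^{-\alpha})dt$ as $\tau\to\infty$. With $S=\pi/\sin\pi\beta$, the five integrals equal $S$, $\beta S$, $\beta^2S$, $1/(1-\beta)$ and $1/\beta$. Hence
$$\theta h^2\sim(c\theta)^\beta S\beta(1+\beta),\quad L\sim\frac{\alpha-1}2\theta h^2,\qquad\frac{h^2}w\sim\frac{(c/w)^\beta}{1-\beta},\quad R\sim\frac{\alpha-1}2\frac{h^2}w.$$
It follows that $(\theta w)^{1-\beta}\to S\beta(1-\beta^2)$ and $R/L\sim1/(\theta w)\to\kappa_\alpha$. Euler's product for the sine shows that $\kappa_\alpha<1$. As $\sigma=O(\sqrt L)$, part (i) follows from (\ref{main}).

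For Brownian motion, $a_k=\pi^{-2}(k-1/2)^{-2}$. By piecewise monotonicity, the sums above differ from their equivalents by $O(1)$ for the three bounded functions and by $O(\log\tau)$ for the two logarithms. We obtain
$$\sqrt\theta=\frac3{4h^2}+O(1),\qquad\frac1{\sqrt w}=\frac2{\pi h^2}+O(1),$$
$$L=\frac9{32h^2}+O\Big(\log\frac1h\Big),\qquad R=\frac2{\pi^2h^2}+O\Big(\log\frac1h\Big).$$
In particular $\theta w\to\gamma^2$, and a Riemann sum gives
$$\sigma^2\sim\frac1{\pi^2h^2}\int_0^\infty\Big(\min(1,t^{-2})-\frac{\gamma^2}{t^2+\gamma^2}\Big)^2dt.$$
Expanding the square, the integral equals
$$\frac43-2\Big(\gamma\arctan\frac1\gamma+1-\frac{\arctan\gamma}\gamma\Big)+\frac{\pi\gamma}4=\pi^2\sigma_0^2.$$
Part (ii) now follows from (\ref{main}).\hfill$\Box$\vspace{5mm}

\centerline{\large REFERENCES}

\begin{enumerate}
\item\textsc{Bahadur, R. R.} (1960). On the asymptotic efficiency of tests and estimates. {\it Sankhy\=a}, {\bf 22}, 229--252.
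\item\textsc{Beirlant, J., Devroye, L., Gy\"orfi, L. and Vajda, I.} (2001). Large deviations of divergence measures on partitions. {\it J. Statist. Plann. Inference}, {\bf 93}, 1--16.
\item\textsc{C\'erou, F. and Guyader, A.} (2006). Nearest neighbor classification in infinite dimension. {\it ESAIM Probab. Stat.}, {\bf 10}, 340--355.
\item\textsc{Chatterjee, S. and Dembo, A.} (2016). Nonlinear large deviations. {\it Adv. Math.}, {\bf 299}, 396--450.
\item\textsc{Cherfi, M.} (2009). Large deviations theorems in nonparametric regression on functional data. arXiv:0902.3137.
\item\textsc{Csisz\'ar, I.} (1974). On an extremum problem of information theory. {\it Studia Sci. Math. Hungar.}, {\bf 9}, 57--71.
\item\textsc{Dembo, A. and Kontoyiannis, I.} (2002). Source coding, large deviations, and approximate pattern matching. {\it IEEE Trans. Inform. Theory}, {\bf 48}, 1590--1615.
\item\textsc{Dereich, S.} (2003). Small ball probabilities around random centers of Gaussian measures and applications to quantization. {\it J. Theoret. Probab.}, {\bf 16}, 427--449.
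\item\textsc{Dereich, S. and Lifshits, M. A.} (2005). Probabilities of randomly centered small balls and quantization in Banach spaces. {\it Ann. Probab.}, {\bf 33}, 1397--1421.
\item\textsc{Devroye, L. and Krzy\.zak, A.} (1989). An equivalence theorem for $L_1$ convergence of the kernel regression estimate. {\it J. Statist. Plann. Inference}, {\bf 23}, 71--82.
\item\textsc{Dupuis, P. and Ellis, R. S.} (1997). {\it A weak convergence approach to the theory of large deviations}. Wiley, New York.
\item\textsc{Ferraty, F. and Vieu, P.} (2000). Dimension fractale et estimation de la r\'egression dans des espaces vectoriels semi-norm\'es. {\it C. R. Acad. Sci. Paris S\'er. I Math.}, {\bf 330}, 139--142.
\item\textsc{Ferraty, F. and Vieu, P.} (2006). {\it Nonparametric functional data analysis}. Springer, New York.
\item\textsc{Gy\"orfi, L., Pestov, V. G., Walk, H. and Weiss, R.} (2026). On $k$-nearest-neighbor regression in metric spaces. arXiv:2610.41896.
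\item\textsc{Ingber, A. and Kochman, Y.} (2011). The dispersion of lossy source coding. arXiv:1102.2598.
\item\textsc{Kolmogorov, A. N.} (1956). On the Shannon theory of information transmission in the case of continuous signals. {\it IRE Trans. Inform. Theory}, {\bf 2}, 102--108.
\item\textsc{Kostina, V. and Verd\'u, S.} (2012). Fixed-length lossy compression in the finite blocklength regime. {\it IEEE Trans. Inform. Theory}, {\bf 58}, 3309--3338.
\item\textsc{Lei, L. and Wu, L.} (2005). Large deviations of kernel density estimator in $L^1(\R^d)$ for uniformly ergodic Markov processes. {\it Stochastic Process. Appl.}, {\bf 115}, 275--298.
\item\textsc{Louani, D.} (2000). Large deviations for the $L_1$-distance in kernel density estimation. {\it J. Statist. Plann. Inference}, {\bf 90}, 177--182.
\item\textsc{Louani, D. and Ould Maouloud, S. M.} (2011). Large deviation results for the nonparametric regression function estimator on functional data. arXiv:1111.5989.
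\item\textsc{Louani, D. and Ould Maouloud, S. M.} (2012). Some functional large deviations principles in nonparametric function estimation. {\it J. Theoret. Probab.}, {\bf 25}, 280--309.
\item\textsc{Luschgy, H. and Pag\`es, G.} (2004). Sharp asymptotics of the functional quantization problem for Gaussian processes. {\it Ann. Probab.}, {\bf 32}, 1574--1599.
\item\textsc{Marton, K.} (1986). A simple proof of the blowing-up lemma. {\it IEEE Trans. Inform. Theory}, {\bf 32}, 445--446.
\item\textsc{Rudin, W.} (1991). {\it Functional analysis}. Second edition, McGraw-Hill, New York.
\item\textsc{Stone, C. J.} (1977). Consistent nonparametric regression. {\it Ann. Statist.}, {\bf 5}, 595--620.
\item\textsc{Wang, Z., Yu, J., Zhang, F., Zhang, X. and Zhao, S.} (2026). The Lebesgue differentiation theorem in infinite dimensions. arXiv:2612.15441.
\end{enumerate}

\end{document}
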